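# A finite dual of linear size for Tikhonov regularization in aggregate data problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Uncertainty quantification; Aggregate data problems; Convex duality; Positive cubature; Sparsification

## Abstract

Tikhonov regularization selects a probability density from information about the expected values of $q$ quantities of interest. Villalón, Yang and Sing Long showed that this problem has a finite-dimensional dual, whose solutions give the density in closed form. The dual objective, however, is an integral over the space of inputs. In this work, we show that, to accuracy $\varepsilon$, this integral and its gradient can be replaced by positive sums over $O(q\,\varepsilon^{-2}\log^2(1/\varepsilon))$ nodes. We assume only that the quantities of interest are square integrable. The same nodes serve all data, convex losses, convex constraints and regularization parameters, and $q$ can be replaced by an effective dimension. For every feasible problem, the resulting finite dual has a unique solution, even when the original dual has none. Its closed-form density exactly solves a problem with shifted moments, and we bound both the shift and the error in the density. Given samples from a reweighted reference measure, a randomized algorithm finds the nodes in polynomial time. In the worst case with $q$ at least of order $\varepsilon^{-2}$, their number is optimal up to the factor $\log^2(1/\varepsilon)$.

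## 1. Introduction

Many experiments observe an ensemble of dynamical systems whose members share a model but differ in their parameters or initial conditions. The measurements then estimate the expected values of some *quantities of interest* (QoIs), and the unknown is the distribution of the inputs. This is known as an *aggregate data problem* [1]. Since many densities agree with the data, Meyers et al. [2] discretize the density and select one by Tikhonov regularization. On a mesh, the number of unknowns is exponential in the dimension of the input.

Villalón, Yang and Sing Long [3, Theorem 1] avoid the mesh through convex duality. They show that the problem has a finite-dimensional dual with the same value, and that a dual solution gives the optimal density as the positive part of an affine function of the QoIs. Related duality results for entropy-like functionals are due to Borwein and Lewis [4] and, without constraint qualifications, to Csiszár and Matúš [5]. In all of them the dual objective is an integral against the reference measure. Thus, the number of variables is finite, but the problem is not yet described by finitely many values of the QoIs.

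Two lines of work address integrals of this kind. On one hand, the nodes can be sampled independently, as in [3]. King-Roskamp et al. [6] prove the rate $N^{-1/2}$ for the entropic analogue with $N$ samples, for a fixed problem with a smooth loss. Uniform estimates are known for smooth losses [7], Lipschitz classification losses [8] and symmetric losses [9]. However, for our problem independent nodes cannot avoid a factor $\log q$. Rules with faster rates for powers of the positive part exist in fixed dimension [10], with constants that depend on that dimension.

On the other hand, carefully selected nodes achieve a size linear in the dimension for some symmetric integrands. This was proved for $t^2$ by Batson, Spielman and Srivastava [11] (see [12] for a dimension-independent extension), and for $|t|$ by Reis and Rothvoss [13]. The work closest to ours is that of Dai and Kosov [14], who treat $|t|^p$ for $0<p\le2$ and show that $O(q\varepsilon^{-2}\log^3(2/\varepsilon))$ nodes suffice when $1\le p\le2$. These theorems do not cover the integrand $t_+^2$, which encodes the non-negativity of the density, or its gradient, which determines the moments.

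### 1.1. Contributions

To fix ideas, let $U$ collect the QoIs, let $\mu$ be the reference measure, and suppose that the expected value $\bar u$ of $U$ is prescribed. The dual problem in [3] is

$$\underset{\eta,\omega}{\text{minimize}}\quad \frac12\int(\eta+\langle\omega,U\rangle)_+^2\,d\mu-\eta-\langle\omega,\bar u\rangle .$$

We replace it by

$$\underset{\eta,\omega}{\text{minimize}}\quad \frac12\sum_{i=1}^Nw_i(\eta+\langle\omega,U(x_i)\rangle)_+^2+\varepsilon\|(\eta,\omega)\|^2-\eta-\langle\omega,\bar u\rangle ,$$

where the nodes $x_i$ and weights $w_i>0$ are chosen before $\bar u$ is known. The density is recovered on the whole domain by the same closed form. Our contributions are as follows.

(i) **A dual without integrals:** One rule with $N=O(q\varepsilon^{-2}\log^2(1/\varepsilon))$ nodes serves every feasible convex problem with the given QoIs and reference measure. The implicit constant is absolute.

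(ii) **Error bounds without constraint qualifications:** The finite dual always has a solution. We bound the errors in the density, its moments and the optimal value. They vanish as $\varepsilon\to0$, even if the original dual is not attained.

(iii) **A universal discretization:** Every non-negative density has a counterpart on the nodes with no larger norm and with moments that agree to within $\varepsilon$ times that norm, and conversely.

(iv) **A polynomial-time construction:** A randomized algorithm computes the rule from samples of a reweighted reference measure.

(v) **Near-optimality:** In the worst case with $q\gtrsim\varepsilon^{-2}$, order $q/\varepsilon^2$ nodes are necessary, and independent sampling needs order $q\log q$.

### 1.2. Organization

Section 2 describes the model and its dual. Section 3 states the main theorem and the lower bounds. Section 4 presents the construction of the rule, and Section 5 discusses the scope of the results. The appendices contain the proofs.

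## 2. The model

Let $\mu$ be a finite positive measure on a set $\Omega$, and let $U:\Omega\to\mathbb R^q$ be square integrable. Write $\phi=(1,U)$. For $\theta=(\eta,\omega)\in\mathbb R^{1+q}$ and $\rho\in L^2_\mu$, define

$$\rho_\theta=\langle\theta,\phi\rangle_+,\qquad \mathcal U_\mu(\rho)=\int\rho\,\phi\,d\mu,\qquad H_\mu(\theta)=\tfrac12\|\rho_\theta\|_{L^2_\mu}^2 .$$

Then $\nabla H_\mu(\theta)=\mathcal U_\mu(\rho_\theta)$. We use the same notation for other measures, and $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

An *instance* is a proper, lower semicontinuous, convex function $g$ on $\mathbb R^{1+q}$ for which

$$p^\star=\inf_{\rho\in L^2_\mu,\ \rho\ge0}\ \tfrac12\|\rho\|^2_{L^2_\mu}+g(\mathcal U_\mu(\rho))<\infty. \tag{1}$$

Its dual problem is to minimize

$$J(\theta)=H_\mu(\theta)+g^\star(-\theta),$$

where $g^\star$ is the convex conjugate. The problem in [3], with loss $L$, data $y$, measurement matrix $A$, constraint set $C$ and parameter $\lambda$, corresponds to

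$$g(s,\bar u)=\mathbb I_{\{1\}}(s)+\mathbb I_C(\bar u)+\lambda^{-1}L(A\bar u,y). \tag{2}$$

In this case $J$ is the dual objective in [3, Eq. (19)], minimized over its auxiliary variable $\xi$. The next proposition is a standard quantitative form of [3, Theorem 1]. Its proof is in Appendix A.1.

**Proposition 1.** *For every instance, (1) has a unique solution $\rho^\star$, and $\inf J=-p^\star$. For every $\theta$,*

$$\tfrac12\|\rho_\theta-\rho^\star\|^2_{L^2_\mu}\le J(\theta)+p^\star .$$

*In particular, $\rho^\star=\rho_{\theta^\star}$ whenever $\theta^\star$ minimizes $J$.*

A minimizer need not exist. Take the Lebesgue measure on $[-1,1]$, $U(x)=x_+$, $L=0$ and $C=\{0\}$. Then $\rho^\star$ is the indicator of $[-1,0]$, whereas every $\rho_\theta$ is continuous.

To measure errors, let $\Sigma=\int\phi\phi^t\,d\mu$, fix a positive definite matrix $M\succeq\Sigma$, and set

$$\|\theta\|^2=\theta^tM\theta,\qquad \|u\|_*^2=u^tM^{-1}u,\qquad \tau=\operatorname{tr}(M^{-1}\Sigma)\le q+1 .$$

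We assume that $\tau\ge1$, which can be arranged by scaling $M$ down. When $\Sigma$ is invertible, the choice $M=\Sigma$ makes our results independent of the units of the QoIs. The choice $M=\Sigma+\alpha I$ gives $\tau\le\alpha^{-1}\int\|\phi\|_2^2\,d\mu$, regardless of $q$. We call $\tau$ the *effective dimension*.

## 3. Analysis of the variational problem

### 3.1. The finite dual problem

A *rule* is a measure $\nu=\sum_{i=1}^Nw_i\delta_{x_i}$ with $x_i\in\Omega$ and $w_i>0$. Given a rule and $\varepsilon>0$, the *finite dual* is

$$\underset{\theta}{\text{minimize}}\quad \widehat J(\theta)=\frac12\sum_{i=1}^Nw_i\langle\theta,\phi(x_i)\rangle_+^2+\varepsilon\|\theta\|^2+g^\star(-\theta).$$

The instance enters our error bounds through

$$\Gamma(\varepsilon)=\inf_\theta\ \big\{2(J(\theta)+p^\star)+9\varepsilon\|\theta\|^2\big\}.$$

By Proposition 1, $\Gamma(\varepsilon)\to0$ as $\varepsilon\to0$ for every instance. If $J$ has a minimizer $\theta^\star$, then $\Gamma(\varepsilon)\le9\varepsilon\|\theta^\star\|^2$. If $g\ge0$, the choice $\theta=0$ gives $\Gamma(\varepsilon)\le2p^\star$. The following is our main result, and its proof is in Appendix A.2.

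**Theorem 1.** *Let $0<\varepsilon\le1/2$. There is a rule $\nu$, depending only on $\mu$, $U$, $M$ and $\varepsilon$, with*

$$N\lesssim\frac{\tau}{\varepsilon^2}\log^2\frac1\varepsilon$$

*nodes and the following properties.*

*(a) For every $\theta\in\mathbb R^{1+q}$,*

$$\Big|\sqrt{2H_\nu(\theta)}-\sqrt{2H_\mu(\theta)}\Big|\le\varepsilon\|\theta\|,\qquad \|\nabla H_\nu(\theta)-\nabla H_\mu(\theta)\|_*\le\varepsilon\|\theta\| .$$

*(b) For every non-negative $\rho\in L^2_\mu$ there is a non-negative function $\rho'$ on the nodes with*

$$\|\rho'\|_{L^2_\nu}\le\|\rho\|_{L^2_\mu},\qquad \|\mathcal U_\nu(\rho')-\mathcal U_\mu(\rho)\|_*\le\varepsilon\|\rho\|_{L^2_\mu}.$$

*The same holds with $\mu$ and $\nu$ interchanged.*

*(c) For every instance $g$, the finite dual has a unique solution $\widehat\theta$. With $\widehat\rho=\rho_{\widehat\theta}$,*

$$\|\widehat\rho-\rho^\star\|^2_{L^2_\mu}+\varepsilon\|\widehat\theta\|^2\le\Gamma(\varepsilon),\qquad 0\le p^\star+\widehat J(\widehat\theta)\le\tfrac12\Gamma(\varepsilon).$$

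*Furthermore, $\widehat\rho$ is the exact solution to (1) for the instance $g(\cdot+e)$, for a vector $e$ with $\|e\|_*\le3\sqrt{\varepsilon\Gamma(\varepsilon)}$.*

*(d) If $J$ has a minimizer $\theta^\star$, then $\|e\|_*\le9\varepsilon\|\theta^\star\|$. If, in addition, $J(\theta)\ge J(\theta^\star)+\kappa\|\theta-\theta^\star\|^2$ for some $\kappa>0$ and all $\|\theta\|\le3\|\theta^\star\|$, then*

$$\|\widehat\rho-\rho^\star\|_{L^2_\mu}\le13\,\varepsilon\,\kappa^{-1/2}\|\theta^\star\| .$$

*Finally, let $0<\beta<1$. Given $M$, $\tau$, and independent samples from $\tau^{-1}\|\phi\|_*^2\,\mu$ together with their values of $U$, a randomized algorithm returns such a rule with probability at least $1-\beta$. The number of samples and the expected number of operations on real numbers are polynomial in $q$, $1/\varepsilon$ and $1/\beta$.*

We draw four consequences. First, the duality and the closed form of [3, Theorem 1] hold, up to controlled errors, for a problem described by $N$ weighted values of $U$. At fixed accuracy, $N$ is linear in the number of QoIs. It does not depend on the dimension or geometry of $\Omega$, or on the regularity of $U$.

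Second, no constraint qualification is needed. For every feasible problem of the form (2) with a non-negative loss, $\widehat\rho$ satisfies the constraints, including the normalization, up to a shift of norm at most $3\sqrt{2\varepsilon p^\star}$.

Third, part (b) shows that the direct discretization of [2] does not require an exponentially large mesh. Since (b) does not involve $g$, it also applies under non-convex constraints on the moments, such as the covariance constraints in [3, Section 3.2].

Fourth, the growth condition in (d) is mild. It holds for some $\kappa>0$ whenever $\theta^\star$ exists and $1,U_1,\dots,U_q$ are linearly independent in $L^2_\mu(\{\rho^\star>0\})$, as we verify at the end of Appendix A.2.

### 3.2. Lower bounds

Let $\mu$ be the uniform probability measure on the grid $\{1,\dots,p\}^2$. Let $U$ consist of the indicators of the first $p-1$ rows and the first $p-1$ columns, and take $M=\Sigma$. Then $\tau=q+1=2p-1$. Let $\rho^{(j)}$ be $p$ times the indicator of row $j$. Call a set of nodes *adequate* if, for every $j$, it supports a non-negative measure $\sigma$ with

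$$\Big\|\int\phi\,d\sigma-\mathcal U_\mu(\rho^{(j)})\Big\|_*\le\varepsilon\|\rho^{(j)}\|_{L^2_\mu}.$$

The nodes of a rule satisfying (b) are adequate. So are those of a rule satisfying the gradient bound in (a), because $\rho^{(j)}=\rho_\theta$ for some $\theta$ with $\|\theta\|=\|\rho^{(j)}\|_{L^2_\mu}$. The next result is proved in Appendix A.3.

**Proposition 2.** *Let $0<\varepsilon\le1/2$ and $p\ge\varepsilon^{-2}$. Every adequate set has at least $\tau/(32\varepsilon^2)$ nodes. Furthermore, at most $\frac18p\log p$ independent samples from any distribution form an adequate set with probability at most $e^{-\sqrt p/2}$.*

## 4. Implementation

### 4.1. Balancing the nodes

The rule is obtained by halving a large sample repeatedly. Each halving uses the following theorem, which is proved in Appendix B. Let

$$F(s,t)=|s_++t| .$$

The first argument accounts for $H_\mu$, and the second gives access to its gradient by polarization.

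**Theorem 2.** *Let $D\ge2^{13}$ be an integer, and let $b_1,\dots,b_m\in\mathbb R^{1+q}$ satisfy $\|b_i\|_2\le1$ and $\sum_ib_ib_i^t\preceq DI$. A randomized algorithm, running in expected time polynomial in $m$, $q$, $D$ and $1/\beta$, returns signs $s\in\{-1,1\}^m$ such that the following holds with probability at least $1-\beta$. For all $z,z'$ in the Euclidean unit ball, the vector with entries $f_i=F(\langle b_i,z\rangle,\langle b_i,z'\rangle)$ satisfies*

$$\Big|\sum_{i=1}^ms_if_i^2\Big|\lesssim\|f\|_2\log D .$$

The bound is proportional to $\|f\|_2$, which can be far smaller than $\sqrt D$. Without this feature, part (b) of Theorem 1 would cost $\varepsilon^{-4}$ in place of $\varepsilon^{-2}$.

The outline of the proof is due to Dai and Kosov [14]: approximate a vector by integer combinations of the $b_i$, round odd coefficients at successive scales, localize with bounded-degree matrices, and apply the Lovász local lemma. The use of the local lemma on connected configurations goes back to Bilu and Linial [15], and we count such configurations as Kotecký and Preiss do [16].

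We depart from [14] in two ways. Our chaining treats all heights of $f$ at a given precision in a single step. This gives the bound in terms of $\|f\|_2$, with $\log D$ where the estimate for $|t|^p$ in [14, Theorem 1.3] has $\log^{3/2}D$. We also arrange the configurations so that those which matter can be listed in polynomial time. The signs can then be computed with the algorithms of [17–19].

### 4.2. Construction of the rule

Let $\psi=M^{-1/2}\phi$, which never vanishes. Let $\delta_*=c\,\varepsilon^2/\log^2(1/\varepsilon)$, where $c>0$ is a small absolute constant.

1. Draw $m_0=\lceil\tau^2/(c\,\beta^2\varepsilon^4)\rceil$ independent points $x_i$ from $\tau^{-1}\|\psi\|_2^2\mu$. Put $b_i=\psi(x_i)/\|\psi(x_i)\|_2$, $S_0=\{1,\dots,m_0\}$ and $\delta_t=2^t\tau/m_0$.
2. For $t=0,1,\dots$, while $\delta_t\le\delta_*$, apply Theorem 2 to $(b_i)_{i\in S_t}$ with $D=\lceil4/\delta_t\rceil$ and failure probability $\beta/(2m_0)$. Let $S_{t+1}$ be the smaller sign class.
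3. For the final $t$, return the rule $\nu_t$ that gives weight $\delta_t\|\psi(x_i)\|_2^{-2}$ to $x_i$ for each $i\in S_t$.

The first step can be carried out directly when $\mu$ has finite support, and by rejection sampling from $\mu$ when $U$ is bounded.

## 5. Discussion

The rule is computed once for a given model and reference measure. It can then be reused when the data or the regularization parameter change, even if these are chosen after seeing the nodes. The construction itself evaluates $U$ at more points than it keeps, and its running time is a polynomial of large degree. We have not tested it numerically.

Our bounds leave a gap of $\log^2(1/\varepsilon)$. For the integrand $t^2$ no such factor is needed [11], and we do not know whether non-negativity makes some logarithmic factor unavoidable.

## 6. Conclusion

We have shown that Tikhonov regularization on moment constraints reduces, to any fixed accuracy, to a finite problem whose number of nodes is linear in the effective number of QoIs. The reduction is uniform over feasible convex instances, retains the closed form of the density, and can be computed in randomized polynomial time from weighted samples. Closing the logarithmic gap and finding a practical construction remain open.

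## Appendix A. Proofs of the results in Sections 2 and 3

### A.1. Proof of Proposition 1

The function $\frac12\|(\cdot)_+\|^2_{L^2_\mu}$ is finite and continuous on $L^2_\mu$. Its conjugate equals $\frac12\|\rho\|^2_{L^2_\mu}$ for $\rho\ge0$ and $+\infty$ otherwise. The adjoint of $\theta\mapsto\langle\theta,\phi\rangle$ is $\mathcal U_\mu$. Hence, Fenchel–Rockafellar duality [20, Theorem 15.23], applied to the minimization of $J$, shows that $\inf J=-p^\star$ and that (1) is attained. Uniqueness follows from strict convexity. Since $\rho^\star\ge0$, the Fenchel–Young inequality gives

$$g(\mathcal U_\mu(\rho^\star))+g^\star(-\theta)\ge-\langle\theta,\mathcal U_\mu(\rho^\star)\rangle\ge-\langle\rho_\theta,\rho^\star\rangle_{L^2_\mu}.$$

Adding $\frac12\|\rho_\theta\|^2_{L^2_\mu}+\frac12\|\rho^\star\|^2_{L^2_\mu}$ proves the inequality. □

### A.2. Proof of Theorem 1

**The rule.** We analyze the construction in Section 4.2. Note that $\int\psi\psi^td\mu\preceq I$ and $\int\|\psi\|_2^2\,d\mu=\tau$. For $z,z'$ in the unit ball, let $h=F(\langle\psi,z\rangle,\langle\psi,z'\rangle)$ and $f_i=F(\langle b_i,z\rangle,\langle b_i,z'\rangle)$. Positive homogeneity gives $\|h\|^2_{L^2_{\nu_t}}=\delta_t\sum_{i\in S_t}f_i^2$. Define

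$$\varepsilon_t=\sup_{z,z'}\big|\|h\|_{L^2_{\nu_t}}-\|h\|_{L^2_\mu}\big| .$$

The variable $\|h\|^2_{L^2_{\nu_0}}$ has mean $\|h\|^2_{L^2_\mu}$, and $F^2$ is Lipschitz on $[-1,1]^2$. The vector contraction inequality [21] bounds the Rademacher average of a Lipschitz function of several arguments by $\sqrt2$ times its Lipschitz constant times the average with an independent sign on each argument. Together with symmetrization, it gives

$$\mathbf E\sup_{z,z'}\big|\|h\|^2_{L^2_{\nu_0}}-\|h\|^2_{L^2_\mu}\big|\lesssim\frac\tau{m_0}\,\mathbf E\Big\|\sum_i\pm b_i\Big\|_2\le\frac\tau{\sqrt{m_0}} .$$

Thus, for small $c$, Markov's inequality gives $\varepsilon_0\le\varepsilon/6$ with probability at least $1-\beta/2$.

Suppose that $\varepsilon_t\le1$ and $\delta_t\le\delta_*$. Taking $z=0$ shows that $\sum_{i\in S_t}b_ib_i^t\preceq(4/\delta_t)I$, so Theorem 2 applies. When it succeeds,

$$\big|\|h\|^2_{L^2_{\nu_{t+1}}}-\|h\|^2_{L^2_{\nu_t}}\big|=\delta_t\Big|\sum_{i\in S_t}s_if_i^2\Big|\lesssim\sqrt{\delta_t}\log(1/\delta_t)\,\|h\|_{L^2_{\nu_t}} .$$

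Therefore $\varepsilon_{t+1}-\varepsilon_t\lesssim\sqrt{\delta_t}\log(1/\delta_t)$. Since $\delta_t$ doubles at each step, these increments sum to $O(\sqrt{\delta_*}\log(1/\delta_*))$, which is at most $\varepsilon/6$ for small $c$. There are at most $m_0$ steps. By induction, with probability at least $1-\beta$ we have $\varepsilon_t\le\varepsilon/3$ throughout. The final rule $\nu$ has at most $2^{-t}m_0=\tau/\delta_t<\tau/\delta_*$ nodes. Every step has $D\le5m_0$, so the running time is polynomial.

**Part (a).** By homogeneity, assume $\|\theta\|=1$, and put $z=M^{1/2}\theta$. The first bound is the case $z'=0$. For the second, let $\|\theta'\|=1$ and $v=\langle\theta',\phi\rangle$. For either measure,

$$4\langle\theta',\nabla H(\theta)\rangle=\|\rho_\theta+v\|_{L^2}^2-\|\rho_\theta-v\|_{L^2}^2 .$$

Each norm is at most $2$ under $\mu$ and changes by at most $\varepsilon/3$ under $\nu$. Hence, $\langle\theta',\nabla H(\theta)\rangle$ changes by at most $\frac12\cdot\frac\varepsilon3(4+\frac\varepsilon3)\le\varepsilon$.

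**Part (b).** The set $\{\mathcal U_\mu(\rho):\rho\ge0,\ \|\rho\|_{L^2_\mu}\le1\}$ is convex and compact, and its support function is $\sqrt{2H_\mu}$. The same is true for $\nu$. By (a), the Hausdorff distance between these two sets in the norm $\|\cdot\|_*$ is at most $\varepsilon$. Scaling gives (b).

**Part (c).** The function $\widehat J$ is proper, lower semicontinuous and strongly convex, so it has a unique minimizer $\widehat\theta$. Its optimality condition is

$$\widehat u:=\nabla H_\nu(\widehat\theta)+2\varepsilon M\widehat\theta\in\partial g^\star(-\widehat\theta).$$

Let $e=\widehat u-\nabla H_\mu(\widehat\theta)$. Then $-e\in\partial J(\widehat\theta)$, and (a) gives

$$\|e\|_*\le3\varepsilon\|\widehat\theta\|,\qquad\langle e,\widehat\theta\rangle\ge\varepsilon\|\widehat\theta\|^2 .$$

For every $\theta$, the subgradient inequality yields

$$J(\widehat\theta)+\varepsilon\|\widehat\theta\|^2\le J(\theta)+3\varepsilon\|\theta\|\|\widehat\theta\|\le J(\theta)+\tfrac92\varepsilon\|\theta\|^2+\tfrac12\varepsilon\|\widehat\theta\|^2 .$$

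Thus $2(J(\widehat\theta)+p^\star)+\varepsilon\|\widehat\theta\|^2\le\Gamma(\varepsilon)$. Proposition 1 gives the first estimate, and the bound on $e$ follows from it.

Since $2H(\theta)=\langle\theta,\nabla H(\theta)\rangle$, part (a) gives $|H_\nu-H_\mu|\le\frac\varepsilon2\|\cdot\|^2$. Hence $J\le\widehat J\le J+\frac32\varepsilon\|\cdot\|^2$, which proves the second estimate.

Finally, $-\widehat\theta\in\partial g(\widehat u)$ and $\widehat u=\mathcal U_\mu(\widehat\rho)+e$. For every $\rho\ge0$,

$$g(\mathcal U_\mu(\rho)+e)\ge g(\widehat u)-\langle\widehat\theta,\mathcal U_\mu(\rho-\widehat\rho)\rangle .$$

Pointwise minimization shows that $\widehat\rho$ minimizes $\frac12\|\rho\|^2_{L^2_\mu}-\langle\widehat\theta,\mathcal U_\mu(\rho)\rangle$ over $\rho\ge0$. It therefore solves the shifted problem.

**Part (d).** From $\Gamma(\varepsilon)\le9\varepsilon\|\theta^\star\|^2$ we obtain $\|\widehat\theta\|\le3\|\theta^\star\|$ and $\|e\|_*\le9\varepsilon\|\theta^\star\|$. Let $\gamma=J(\widehat\theta)-J(\theta^\star)$. The growth condition gives $\gamma\le\|e\|_*\|\widehat\theta-\theta^\star\|\le\|e\|_*\sqrt{\gamma/\kappa}$, so $\gamma\le\|e\|_*^2/\kappa$. Proposition 1 and $9\sqrt2<13$ finish the proof. □

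To verify the sufficient condition for growth, let $\Omega_t=\{\langle\theta^\star,\phi\rangle>t\|\phi\|_*\}$. These sets increase to $\{\rho_{\theta^\star}>0\}$ as $t\downarrow0$, so $\int_{\Omega_t}\phi\phi^td\mu\succ0$ for small $t$. On the ball $\|\theta-\theta^\star\|\le t$, the contribution of $\Omega_t$ to $H_\mu$ is a positive definite quadratic. Thus $J$ grows quadratically on this ball. Convexity along rays from $\theta^\star$ extends the growth to any bounded set, with a smaller constant.

### A.3. Proof of Proposition 2

Fix a row $j$, and suppose that it contains $k$ nodes. The indicator of this row lies in the span of the components of $\phi$ and has norm $p^{-1/2}$. Since $\|\rho^{(j)}\|_{L^2_\mu}=\sqrt p$, the measure $\sigma$ gives the row mass at least $1-\varepsilon$.

The indicator of the $k$ columns containing these nodes also lies in the span. It has norm $\sqrt{k/p}$, and its integral against $\rho^{(j)}\mu$ is $k/p$. Therefore

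$$1-\varepsilon\le k/p+\varepsilon\sqrt k .$$

If $k<1/(16\varepsilon^2)$, the right-hand side is less than $1/16+1/4$, a contradiction. Summing over the rows proves the first claim.

For the second, an adequate set must meet every row. At least $p/2$ rows have sampling probability at most $2/p$. Each of these is missed by $N\le\frac18p\log p$ samples with probability at least $e^{-4N/p}\ge p^{-1/2}$. Multinomial counts are negatively associated, so all these rows are met with probability at most $(1-p^{-1/2})^{p/2}\le e^{-\sqrt p/2}$. □

## Appendix B. Proof of Theorem 2

Write $[m]=\{1,\dots,m\}$, $Bz=(\langle b_i,z\rangle)_{i\in[m]}$, $G=BB^t$ and $W_{ir}=G_{ir}^2$. Then $\|Bz\|_2^2\le D\|z\|_2^2$, and each row and column of $W$ sums to at most $D$. For $u\in\mathbb R^m$ and $n\in\mathbb Z^m$, define

$$\Phi(u)=\sum_i\min\{|u_i|,1\}^4,\qquad Q(n)=\|n\|_1+\Phi(Gn)/D .$$

We first approximate $Bz$ at each precision by a multiple of $Gn$. We then approximate $Gn$ by a sum of vectors from a fixed family, and choose signs that are balanced on this family. A chaining argument completes the proof.

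### B.1. Integer approximations

**Lemma 1.** *For $\|z\|_2\le1$ there are $n_0=0,n_1,n_2,\ldots\in\mathbb Z^m$ with*

$$\|Bz-2^{-j}Gn_j\|_\infty\le2^{-j},\qquad\sum_j4^{-j}\|n_j\|_1\le2,\qquad\sum_j4^{-j}Q(n_j)\lesssim1 .$$

**Proof.** Put $w_0=z$. To obtain $w_j$, start from $w=w_{j-1}$. While some $i$ has $|\langle b_i,w\rangle|>2^{-j}$, subtract $2^{-j}\operatorname{sign}(\langle b_i,w\rangle)b_i$ from $w$. Each step lowers $\|w\|_2^2$ by at least $4^{-j}$. Hence, the number $k_j$ of steps satisfies

$$4^{-j}k_j\le\gamma_j:=\|w_{j-1}\|_2^2-\|w_j\|_2^2,\qquad\sum_j\gamma_j\le1 .$$

We have $\|Bw_j\|_\infty\le2^{-j}$, and $z-w_j=2^{-j}B^tn_j$ for an integer vector with $\|n_j\|_1\le\sum_{l\le j}2^{j-l}k_l$. This proves the first two bounds.

Let $d_j=w_{j-1}-w_j$. Since $|\langle w_j,d_j\rangle|\le4^{-j}k_j$, we have $\|d_j\|_2^2\le3\gamma_j$. Also $\|Bd_j\|_\infty\le3\cdot2^{-j}$, whence $\|Bd_j\|_4^4\le27D4^{-j}\gamma_j$. From $Bw_j=\sum_{l>j}Bd_l$ we deduce

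$$2^{j/2}\|Bw_j\|_4\lesssim D^{1/4}\sum_{l>j}2^{(j-l)/2}\gamma_l^{1/4}.$$

Young's convolution inequality gives $\sum_j4^j\|Bw_j\|_4^4\lesssim D$. Finally,

$$\Phi(Gn_j)\le8\Phi(2^jBz)+8\cdot16^j\|Bw_j\|_4^4 ,$$

and $\sum_j4^{-j}\Phi(2^jBz)\lesssim\|Bz\|_2^2\le D$ by summing geometric series in each entry. □

### B.2. Localization

The next lemma is [14, Lemma 3.4], with its halving argument made algorithmic. We use [19, Corollary 5.1(i)]: if rational positive semidefinite matrices have sum $T$ and traces at most $\alpha$, then a subfamily whose sum is within $1.69\sqrt{\alpha\|T\|_{\rm op}}$ of $T/2$ in operator norm can be found in deterministic polynomial time.

**Lemma 2.** *For an integer $k\ge1$, one can compute, in time polynomial in $m$, $D$ and $k$, a matrix $K$ with $\|W-K\|_{\rm op}\le1/k$ and at most $6000D^2k^2$ nonzero entries in each row and column.*

**Proof.** Let $w_*=1/(2000Dk^2)$, and let $w_0=2^{-t}w_*$ with $t\ge0$ minimal such that $mw_0\le1/(2k)$. Round the entries of $W$ down to multiples of $w_0$. This changes $W$ by at most $1/(2k)$ in norm.

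Regard the result as a bipartite multigraph whose edges have weight $w=w_0$. To an edge $(i,r)$ attach the matrix $w\,aa^t$, where $a\in\mathbb R^{2m}$ is the indicator of $\{i,m+r\}$. The sum $T$ of these matrices has norm at most $2D$, and its off-diagonal block is the rounded matrix.

Apply the cited result, double the weights of the retained edges, and repeat until $w=w_*$. While $\|T\|_{\rm op}\le3D$, a step changes $T$ by at most $9\sqrt{wD}$. The total change is at most $22\sqrt{w_*D}\le1/(2k)$, so the bound $3D$ persists. Let $K$ be the final off-diagonal block. The diagonal of $T$ shows that each degree is at most $3D/w_*$. □

Let $\Lambda=\lceil\log_2(16m)\rceil$ and $\Delta_\ell=2^\ell D$. For $0\le\ell\le\Lambda$, let $K_\ell$ be given by Lemma 2 with $k=\Delta_\ell^3$, and put

$$N_\ell(r)=\{r\}\cup\{i:(K_\ell)_{ir}\ne0\}.$$

Each $N_\ell(r)$ has at most $\Delta_\ell^9$ elements. For fixed $\ell$, each $i$ lies in at most $\Delta_\ell^9$ of these sets.

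Let $\zeta\in\{-1,0,1\}^m$ have support $S$. Join $r,r'\in S$ when $N_\ell(r)$ meets $N_\ell(r')$, and call the connected components *classes*. For each $i$, at most one class contains an $r$ with $i\in N_\ell(r)$. Denote it by $S(i)$, with $S(i)=\emptyset$ if there is none. Define

$$\operatorname{loc}_\ell(\zeta)_i=\sum_{r\in S(i)}G_{ir}\zeta_r .$$

**Lemma 3.** *If $\zeta$ has independent uniform signs on a fixed set $S$, then*

$$\mathbf E\|G\zeta-\operatorname{loc}_\ell(\zeta)\|_4^4\le12\Delta_\ell^{-6}|S| .$$

**Proof.** The $i$-th entry of the difference is a Rademacher sum with variance $V_i=\sum_{r\in S\setminus S(i)}W_{ir}$. Its fourth moment is at most $3V_i^2$.

Select each class independently with probability $1/2$, and let $\chi$ be the indicator of the union of the selected classes. With probability at least $1/2$, $\chi$ vanishes on $S(i)$. Conditionally on this event, $(K_\ell\chi)_i=0$ and $(W\chi)_i$ has mean $V_i/2$. Hence

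$$\tfrac18\sum_iV_i^2\le\mathbf E\|(W-K_\ell)\chi\|_2^2\le\tfrac12\Delta_\ell^{-6}|S| . \qquad\square$$

### B.3. A family of local vectors

Consider a finite family $\mathcal F$ of objects $o$, each with a non-empty *footprint* $I(o)\subset[m]$ and a *cost* $c(o)\ge0$. Call the family *$a$-light* if

$$\sum_{o:\ i\in I(o)}e^{-c(o)}\le a\qquad\text{for every }i\in[m].$$

Two objects are adjacent if their footprints meet. Given $a$, let $\mathcal F^\sharp$ be the family of non-empty connected sets $X\subset\mathcal F$, with

$$I(X)=\bigcup_{o\in X}I(o),\qquad c(X)=\sum_{o\in X}\big(c(o)+a|I(o)|\big).$$

**Lemma 4.** *If $\mathcal F$ is $a$-light and $a\le1$, then $\mathcal F^\sharp$ is $a$-light. Given the members of $\mathcal F$ of cost at most $R$, those of $\mathcal F^\sharp$ of cost at most $R$ can be listed in time polynomial in $m$ and $e^R$.*

**Proof.** Let $Z_t(o)$ be the sum of $e^{-c(X)}$ over connected sets $X\ni o$ with at most $t$ elements, so that $Z_0=0$. Removing $o$ from $X$ leaves components that each contain a neighbor of $o$. By induction,

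$$Z_{t+1}(o)\le e^{-c(o)-a|I(o)|}\prod_{o'\text{ adjacent to }o}(1+Z_t(o'))\le e^{-c(o)},$$

because $e^{-c(o')}$ sums to at most $a|I(o)|$ over these neighbors. Summing over the objects with $i\in I(o)$ proves lightness.

Both families therefore have at most $me^R$ members of cost at most $R$. A connected set with more than one element arises by adding an object to a cheaper connected set. Thus the required sets can be listed in order of cardinality. □

Let $a_\ell=\Delta_\ell^{-10}$, and let $\mathcal T_\ell$ set to zero the entries of a vector whose modulus is at most $4^{-\ell}$. We construct $a_\ell$-light families $\mathcal D_\ell$ by downward induction, starting from $\mathcal D_{\Lambda+1}=\emptyset$. Each $o\in\mathcal D_\ell$ carries a vector $v(o)\in\mathbb R^m$ whose support is its footprint.

A *token* of level $\ell$ is a pair $(r,\pm1)$, with footprint $N_\ell(r)$ and cost $20\log\Delta_\ell$. Let $\mathcal F_\ell$ consist of these tokens and the members of $\mathcal D_{\ell+1}$. It is $a_\ell$-light, since $2\Delta_\ell^{-11}+a_{\ell+1}\le a_\ell$. For $X\in\mathcal F_\ell^\sharp$, let $\zeta_X$ be the sum of the signed coordinate vectors given by its tokens, and set

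$$v(X)=\mathcal T_\ell\Big(2^\ell\operatorname{loc}_\ell(\zeta_X)+\sum_{o\in X\cap\mathcal D_{\ell+1}}v(o)\Big).$$

This vector is supported in $I(X)$. Let $\mathcal D_\ell$ consist of the sets $X$ with $v(X)\ne0$, with the same cost and with footprint reduced to $\operatorname{supp}v(X)$. It is $a_\ell$-light by Lemma 4.

**Lemma 5.** *Let $n\in\mathbb Z^m$ with $\|n\|_1\le8m$. There is a set $\mathcal X(n)\subset\mathcal D_0$ with disjoint footprints such that $v(n)=\sum_{o\in\mathcal X(n)}v(o)$ satisfies*

$$\#\{i:|v(n)_i-(Gn)_i|>3\}\le D^{-5}\|n\|_1,\qquad\sum_{o\in\mathcal X(n)}\big(c(o)+a_0|I(o)|\big)\lesssim Q(n)\log D .$$

**Proof.** For $n=0$ take the empty set. Otherwise, let $k=\|n\|_1$ and $n^{(0)}=n$. For $0\le\ell\le\Lambda$, let $\zeta_\ell$ have fresh independent signs on the odd entries of $n^{(\ell)}$ and zeros elsewhere. Put $n^{(\ell+1)}=(n^{(\ell)}-\zeta_\ell)/2$. Then

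$$\mathbf E\|\zeta_\ell\|_1\le\mathbf E\|n^{(\ell)}\|_1=2^{-\ell}k .$$

In particular, the event $\mathcal A=\{n^{(\Lambda+1)}=0\}$ has probability at least $3/4$. On this event $n=\sum_\ell2^\ell\zeta_\ell$.

Define $E=\sum_\ell2^\ell|G\zeta_\ell-\operatorname{loc}_\ell(\zeta_\ell)|$ entrywise, and $P_\ell=\sum_{l<\ell}2^lG\zeta_l$. The support of $\zeta_\ell$ is determined before its signs are drawn. Thus Lemma 3 and Minkowski's inequality give

$$\mathbf E\|E\|_4^4\le12D^{-6}k\Big(\sum_\ell2^{-3\ell/4}\Big)^4\le450D^{-6}k . \tag{B.1}$$

Orthogonality of the signs gives

$$\mathbf E\|P_\ell\|_2^2\le D\sum_{l<\ell}4^l\,\mathbf E\|\zeta_l\|_1\le\Delta_\ell k . \tag{B.2}$$

Set $v_{\Lambda+1}=0$ and $v_\ell=\mathcal T_\ell(2^\ell\operatorname{loc}_\ell(\zeta_\ell)+v_{\ell+1})$. We claim that $v_\ell$ is the sum of the vectors of a set $\mathcal X_\ell\subset\mathcal D_\ell$ with disjoint footprints. Start from $\mathcal X_{\Lambda+1}=\emptyset$. Split the union of $\mathcal X_{\ell+1}$ and the tokens of $\zeta_\ell$ into connected components. Their footprints are disjoint, each class of $\zeta_\ell$ lies in one component, and $\mathcal T_\ell$ acts entrywise. Hence, the components with nonzero vector form a suitable $\mathcal X_\ell$.

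The total cost of $\mathcal X_\ell$ exceeds that of $\mathcal X_{\ell+1}$ by at most $a_\ell|\operatorname{supp}v_{\ell+1}|+(20\log\Delta_\ell+1)\|\zeta_\ell\|_1$. Since $a_\ell=2^{10}a_{\ell+1}$, we obtain

$$\sum_{o\in\mathcal X_0}\big(c(o)+a_0|I(o)|\big)\lesssim\sum_\ell\big(a_\ell|\operatorname{supp}v_\ell|+\|\zeta_\ell\|_1\log\Delta_\ell\big). \tag{B.3}$$

On $\mathcal A$, summing the localization and thresholding errors gives, entrywise,

$$|v_\ell-(Gn-P_\ell)|\le E+\tfrac434^{-\ell}. \tag{B.4}$$

At a nonzero entry of $v_\ell$ the last thresholding makes no change, so $\frac43$ improves to $\frac13$, while the entry exceeds $4^{-\ell}$ in modulus. At such an entry, one of $|Gn|$, $|P_\ell|$ and $E$ exceeds $4^{-\ell}/5$. Therefore, on $\mathcal A$,

$$|\operatorname{supp}v_\ell|\lesssim\Delta_\ell^8\big(\Phi(Gn)+\|P_\ell\|_2^2+\|E\|_4^4\big).$$

By (B.1) and (B.2), the right-hand side has expectation $O(\Delta_\ell^9Q(n))$. Consequently, the right-hand side of (B.3), restricted to $\mathcal A$, has expectation $O(Q(n)\log D)$.

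By Markov's inequality, there is an outcome in $\mathcal A$ for which this quantity is $O(Q(n)\log D)$ and $\|E\|_4^4\le1800D^{-6}k\le D^{-5}k$. Take $\mathcal X(n)=\mathcal X_0$ for this outcome. By (B.4) with $\ell=0$, an error above $3$ requires $E_i>1$, which occurs for at most $D^{-5}k$ indices. □

From now on, fix one choice of $\mathcal X(n)$ for each $n$.

### B.4. Choice of the signs

We use the local lemma in the following form [17], [18, Theorem 2.2]. Consider finitely many events $A$, each determined by a specified subset of independent variables, and call two events neighbors if their subsets meet. Suppose that numbers $x_A\in(0,1)$ satisfy

$$\mathbf P[A]\le x_A\prod_{A'\text{ neighbor of }A}(1-x_{A'}).$$

Then the Moser–Tardos algorithm finds an assignment avoiding all these events after at most $\sum_Ax_A/(1-x_A)$ resamplings in expectation. Any further event $A_0$ holds for its output with probability at most $\mathbf P[A_0]\prod(1-x_A)^{-1}$, where the product is over the neighbors of $A_0$ in the collection.

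**Lemma 6.** *Let $\Xi:\mathbb R^4\to\mathbb R$ be computable in a bounded number of operations, with $\Xi(0)=0$. In expected time polynomial in $m$, $q$, $D$ and $1/\beta$, one can find signs $s$ for which the following holds with probability at least $1-\beta$. For all $n^1,\dots,n^4\in\mathbb Z^m$ with $\|n^k\|_1\le8m$, the vector $u=\Xi(v(n^1),\dots,v(n^4))$, defined entrywise, satisfies*

$$|\langle s,u\rangle|\lesssim\|u\|_2\Big(\log D\sum_{k=1}^4Q(n^k)\Big)^{1/2}.$$

**Proof.** Let $\mathcal F$ be the disjoint union of four copies of $\mathcal D_0$. With $a=4a_0$, both $\mathcal F$ and $\mathcal F^\sharp$ are $a$-light. For $X\in\mathcal F^\sharp$, sum the vectors of its members within each copy, and apply $\Xi$ entrywise to the four sums. The result $u(X)$ is supported in $I(X)$.

For independent uniform signs, let $A_X$ be the event

$$|\langle s,u(X)\rangle|>\sqrt{12c(X)}\,\|u(X)\|_2 .$$

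Put $x_X=e^{-c(X)}\le a\le1/2$. Hoeffding's inequality gives $\mathbf P[A_X]\le2e^{-6c(X)}\le e^{-5c(X)}$. Lightness and the definition of the cost give

$$\prod_{X':\ I(X')\cap I(X)\ne\emptyset}(1-x_{X'})\ge e^{-2a|I(X)|}\ge e^{-2c(X)} .$$

Thus every subcollection of these events satisfies the hypothesis of the local lemma.

Let $R=\log(m/\beta)$. The sets $X$ with $c(X)\le R$, and their vectors, can be listed in polynomial time by applying Lemma 4 once at each level and once to $\mathcal F$. Run the Moser–Tardos algorithm on these events only. It makes at most $2ma\le m$ resamplings in expectation. The probability that its output lies in any remaining event is at most

$$\sum_{X:\ c(X)>R}e^{-3c(X)}\le e^{-2R}\,ma\le\beta .$$

Suppose that no $A_X$ occurs. Place $\mathcal X(n^k)$ in the $k$-th copy, and split the union of the four sets into connected components $X$. Then $u=\sum_Xu(X)$, with disjoint supports. By the Cauchy–Schwarz inequality, $|\langle s,u\rangle|\le(12\sum_Xc(X))^{1/2}\|u\|_2$. Lemma 5 bounds the total cost. □

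### B.5. Chaining

Take the signs from Lemma 6 for the function

$$\Xi(t)=\min\{(F(t_1,t_2)-8)_+,D\}^2-\min\{2(F(t_3,t_4)-8)_+,D\}^2 .$$

Fix $z,z'$ and let $f$ be as in Theorem 2. Then $0\le f_i\le2$ and $\|f\|_2^2\le4D$. If $\|f\|_2\le1$ the theorem is immediate, so we assume $\|f\|_2>1$.

Let $n_j$ and $n_j'$ be given by Lemma 1 for $z$ and $z'$, and put $Q_j=Q(n_j)+Q(n_j')$. Let $j_*\ge0$ be the least integer with $4^{j_*}\ge m$. For $j\le j_*$, both vectors have $\ell_1$-norm at most $8m$, and we may define

$$f^j=2^{-j}\big(F(v(n_j),v(n_j'))-8\big)_+ .$$

Note that $f^0=0$. By Lemmas 1 and 5, $2^{-j}v(n_j)$ and $2^{-j}v(n_j')$ are within $4\cdot2^{-j}$ of $Bz$ and $Bz'$ outside a set $\mathcal B_j$ of at most $D^{-5}Q_j$ indices. Hence

$$f_i-16\cdot2^{-j}\le f_i^j\le f_i\quad(i\notin\mathcal B_j),\qquad\sum_j4^{-j}|\mathcal B_j|\lesssim D^{-5}. \tag{B.5}$$

Let $\Theta_j(t)=\min\{t,2^{-j}D\}^2$ for $t\ge0$. For $1\le j\le j_*$, put

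$$u^j=\Theta_j(f^j)-\Theta_j(f^{j-1})=4^{-j}\,\Xi\big(v(n_j),v(n_j'),v(n_{j-1}),v(n_{j-1}')\big).$$

**The increments.** Suppose that $i\notin\mathcal B_j\cup\mathcal B_{j-1}$. By (B.5),

$$|u_i^j|\le\min\{f_i^2,\ 64\cdot2^{-j}f_i\},$$

and $u_i^j=0$ when $2^jf_i>2D$. For fixed $i$, those $j$ with $2^jf_i\le1$ contribute $O(f_i^2)$ to $\sum_j4^j|u_i^j|^2$. Each of the $O(\log D)$ values with $1<2^jf_i\le2D$ also contributes $O(f_i^2)$. On the exceptional indices we use $|u_i^j|\le4^{-j}D^2$. Therefore

$$\sum_j4^j\|u^j\|_2^2\lesssim\|f\|_2^2\log D+D^4\sum_j4^{-j}|\mathcal B_j|\lesssim\|f\|_2^2\log D .$$

Lemma 6, the Cauchy–Schwarz inequality and Lemma 1 now give

$$\sum_j|\langle s,u^j\rangle|\lesssim\Big(\log D\sum_j4^{-j}(Q_j+Q_{j-1})\Big)^{1/2}\Big(\sum_j4^j\|u^j\|_2^2\Big)^{1/2}\lesssim\|f\|_2\log D . \tag{B.6}$$

**The remainder.** Let $\Psi_j=\Theta_j-\Theta_{j+1}$. Since $f^0=0$ and $\Theta_0(f_i)=f_i^2$, summation by parts gives

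$$f_i^2-\sum_{j=1}^{j_*}u_i^j=\Theta_{j_*}(f_i)-\Theta_{j_*}(f_i^{j_*})+\sum_{j=0}^{j_*-1}\big(\Psi_j(f_i)-\Psi_j(f_i^j)\big). \tag{B.7}$$

We sum the absolute values of these terms over $i$. By (B.5), the terms with $i\in\mathcal B_j$, including $j=j_*$, contribute at most $D^2\sum_j4^{-j}|\mathcal B_j|\lesssim1$. The remaining terms involving $\Theta_{j_*}$ contribute at most $32\cdot2^{-j_*}\|f\|_1\le32\|f\|_2$.

Finally, $\Psi_j$ is constant on each side of the interval $[2^{-j-1}D,2^{-j}D]$ and has Lipschitz constant $2^{1-j}D$. For $i\notin\mathcal B_j$, its term vanishes unless $D/2\le2^jf_i\le2D$. This happens for at most three values of $j$, and the term is then at most $32\cdot4^{-j}D\le128f_i^2/D$. These terms contribute $O(\|f\|_2^2/D)=O(1)$.

Thus the vector in (B.7) has $\ell_1$-norm $O(\|f\|_2)$. Together with (B.6), this proves Theorem 2. □

## References

[1] H.T. Banks, S. Hu, W.C. Thompson, Modeling and Inverse Problems in the Presence of Uncertainty, CRC Press, 2014.

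[2] J. Meyers, J. Rogers, A. Gerlach, Koopman operator method for solution of generalized aggregate data inverse problems, J. Comput. Phys. 428 (2021) 110082.

[3] E. Villalón, Q. Yang, C.A. Sing Long, Tikhonov regularization as a nonparametric method for uncertainty quantification in aggregate data problems, J. Comput. Phys. 513 (2024) 113141.

[4] J.M. Borwein, A.S. Lewis, Duality relationships for entropy-like minimization problems, SIAM J. Control Optim. 29 (1991) 325–338.

[5] I. Csiszár, F. Matúš, Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities, Kybernetika 48 (2012) 637–689.

[6] M. King-Roskamp, G. Rioux, R. Choksi, T. Hoheisel, On the computational and statistical efficiency of the empirical maximum entropy on the mean method, arXiv:2608.27705, 2026.

[7] N. Srebro, K. Sridharan, A. Tewari, Smoothness, low noise and fast rates, Adv. Neural Inf. Process. Syst. 23 (2010).

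[8] M. Alishahi, A. Munteanu, S. Omlor, J.M. Phillips, Optimal dimension-free sampling for regularized classification, arXiv:2605.23726, 2026.

[9] A. Jambulapati, J.R. Lee, Y.P. Liu, A. Sidford, Sparsifying generalized linear models, arXiv:2311.18145, 2023.

[10] J.W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285, 2023.

[11] J. Batson, D.A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704–1721.

[12] A. Chkifa, M. Dolbeault, D. Krieg, M. Ullrich, Constructive discretization and approximation in reproducing kernel Hilbert spaces, arXiv:2602.18719, 2026.

[13] V. Reis, T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147, 2026.

[14] F. Dai, E. Kosov, Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$, arXiv:2612.13781, 2026.

[15] Y. Bilu, N. Linial, Lifts, discrepancy and nearly optimal spectral gap, Combinatorica 26 (2006) 495–519.

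[16] R. Kotecký, D. Preiss, Cluster expansion for abstract polymer models, Commun. Math. Phys. 103 (1986) 491–498.

[17] R.A. Moser, G. Tardos, A constructive proof of the general Lovász local lemma, J. ACM 57 (2) (2010) 11.

[18] B. Haeupler, B. Saha, A. Srinivasan, New constructive aspects of the Lovász local lemma, J. ACM 58 (6) (2011) 28.

[19] A. Jadbabaie, A. Saberi, S. Sra, Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time, arXiv:2609.23855, 2026.

[20] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[21] A. Maurer, A vector-contraction inequality for Rademacher complexities, in: Algorithmic Learning Theory, Springer, 2016, pp. 3–17.
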